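# Every Datalog Calculus for EL Has a Rewriting That Is PTime-Hard to Reverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rule engine rewrites a Datalog program, proofs found under the new rules must be translated back before they can serve as explanations. Ivliev, Krötzsch and Marx showed that this can be LogCFL-hard for proof trees and PTime-hard for proof DAGs, using original programs designed for the purpose. We show that, for a standard task of ontological reasoning, no choice of original program avoids the difficulty. To *every* Datalog program (without negation or built-ins) that computes subsumption in the description logic EL, one can add seven redundant rules so that translating proof trees back is PTime-complete under NC² truth-table reductions. For proof DAGs, the same holds with four rules and without existential restrictions. Consequently, there is an EL calculus into which the proof trees of each equivalent program can be translated in NC if and only if PTime = NC.

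## 1 Introduction

Reasoning in the description logic EL, the core of OWL EL, is usually specified by inference rules [4]. These rules can be written in Datalog [13], and the proof trees of a Datalog engine then explain the inferred subsumptions. Many such calculi are possible, and their proofs differ considerably in size and shape [2]. Engines also rewrite the programs they are given [16], so the proof that is found need not use the rules that the user knows.

Ivliev, Krötzsch and Marx [10] introduced the problem of recovering a proof under the original rules. They showed that it is solvable in polynomial time, PTime-hard for some pair of programs if the given proof is a DAG, and LogCFL-hard for some pair if it is a tree. In both lower bounds, the original program computes a hard bit and displays it at the root of its proofs, although its output follows for either value of that bit. This leaves room for the hope that a well-written program has no such problem.

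**Example 1.** Encode the axioms $A\sqcap B\sqsubseteq C$, $A\sqsubseteq\exists r.B$ and $\exists r.A\sqsubseteq B$ by the facts $\mathsf{conj}(A,B,C)$, $\mathsf{supEx}(A,B)$ and $\mathsf{subEx}(A,B)$. The usual calculus derives $\mathsf{sub}(x,x)$ from each input fact that contains $x$, and has two further rules:

$$\mathsf{sub}(x,z)\leftarrow \mathsf{sub}(x,y),\ \mathsf{sub}(x,y'),\ \mathsf{conj}(y,y',z)\tag{1}$$

$$\mathsf{sub}(x,z)\leftarrow \mathsf{sub}(x,y),\ \mathsf{supEx}(y,u),\ \mathsf{sub}(u,w),\ \mathsf{subEx}(w,z)\tag{2}$$

Suppose that a rewritten program uses a fact $\mathsf{par}(s,x_0,x_1)$ to record that one of $s\sqsubseteq x_0$ and $s\sqsubseteq x_1$ is entailed, without finding out which. It may then use the shortcut

$$\mathsf{sub}(s,t)\leftarrow \mathsf{par}(s,x_0,x_1),\ \mathsf{conj}(s,x_0,t),\ \mathsf{conj}(s,x_1,t).$$

To replace this step by rule (1), we have to determine which case holds.

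One could respond by making the shortcut part of the calculus, or by designing an entirely different calculus. We show that no such repair succeeds. For every Datalog calculus for EL without negation or built-ins, we give seven redundant rules (Section 3) whose elimination from proof *trees* is PTime-complete under NC² truth-table reductions (Section 4). These rules depend only on the number of terms per rule in the calculus, and one of them is exponentially large in this number. For proof DAGs, the result already holds for calculi that handle only conjunction. In particular, the polynomial upper bound of [10] is tight for trees under these reductions, which are more liberal than the single-instance NC¹ reductions used there. Section 5 derives conditional limits for transformation languages.

Viewing programs as proof systems, we are asking for an analogue of the optimal proof systems of Krajíček and Pudlák [12]. Lower bounds for all Datalog calculi of EL-like logics were previously shown by Krötzsch [13], for the arity of predicates.

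The main difficulty is that we know nothing about the auxiliary predicates of the calculus, so we cannot read the answer off a rule label. Instead, we compare polynomially many recovered proofs and use only the soundness of the calculus. Several ingredients come from earlier work. Certifying that a gate has a value without computing it is the idea behind [10, Theorem 1]. Lemma 3 is a pebble-game argument in the tradition of [3, 11], in which each bit is hidden behind a large index, as in lifting theorems [8]. Recovering all gate values of a circuit from parities by linear algebra is the method of Ogihara [15] and of Cai and Sivakumar [6].

## 2 Preliminaries

We follow the terminology of [10] and write $[k]=\{1,\dots,k\}$.

**Programs and Proofs.** A *program* $\Pi$ is a finite set of Datalog rules with designated input and output predicates. Every head variable of a rule occurs in its body, and input predicates do not occur in heads. Constants are allowed, but negation and built-in relations are not. The *width* of $\Pi$ is the largest number of distinct terms in one of its rules. For a set $S$ of rules, $\Pi\cup S$ has the same input and output predicates as $\Pi$.

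A *proof DAG* for a fact $f$ over $\Pi$ and a database $\mathcal D$ is a finite rooted DAG with ordered children. Its nodes are labelled by facts, and its root by $f$. Each node is either a *database leaf*, whose fact is in $\mathcal D$, or carries a rule of $\Pi$. In the latter case, its fact and those of its children form a ground instance of that rule. A *proof tree* is a proof DAG without shared nodes. We write $\Pi,\mathcal D\vdash f$ if a proof exists. The *leaf database* of a proof is the set of facts at its database leaves.

**Containment.** For programs with the same input and output predicates, $\Pi'\subseteq_{\mathrm{out}}\Pi$ means that, on every input database, $\Pi$ derives all output facts that $\Pi'$ derives. We write $\Pi'\equiv\Pi$ if this holds in both directions.

**Calculi for EL.** An *EL database* is a finite set of facts over $\mathsf{conj}$, $\mathsf{supEx}$ and $\mathsf{subEx}$, read as axioms as in Example 1. Its constants are called *names*. An interpretation $\mathcal I$ with domain $\Delta$ assigns a subset of $\Delta$ to each name and a binary relation to the single role $r$. It reads $\sqcap$ as intersection, $\sqsubseteq$ as inclusion, and $\exists r.C$ as the set of elements with an $r$-successor in $C$. We write $\mathcal D\models C\sqsubseteq C'$ for entailment, and $\exists r^d.C$ for $d$ nested restrictions.

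**Definition 1 (Calculus).** An *EL calculus* is a program $\Pi$ whose input predicates include $\mathsf{conj}$, $\mathsf{supEx}$ and $\mathsf{subEx}$, whose output predicates include $\mathsf{sub}$, and which satisfies the following for all EL databases $\mathcal D$ and names $A,B$ in $\mathcal D$:

1. *Completeness:* if $\mathcal D\models A\sqsubseteq B$, then $\Pi,\mathcal D\vdash\mathsf{sub}(A,B)$.
2. *Soundness:* the converse holds whenever $\mathcal D$ contains no constant of $\Pi$.

A *Horn calculus* is defined in the same way, with $\mathsf{supEx}$ and $\mathsf{subEx}$ omitted throughout.

Auxiliary predicates may have any arity and any meaning. A calculus may also reserve constants, say for $\top$, and may have further input predicates for other kinds of axioms.

**Parallel Computation.** All circuit families are logspace-uniform. The NC² functions are closed under composition and include the logspace functions. They also include computing lengths of longest paths in a DAG, and computing a basis of the kernel of a matrix over $\mathbb F_2$ [5, 14].

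## 3 Redundant Rules

We represent a bit by a pair of names $\mathbf x=\langle x_0,x_1\rangle$, where $s\sqsubseteq x_b$ says that the bit has value $b$. For pairs, we use the following abbreviations:

- $\mathsf{supEx}(\mathbf x,\mathbf y)$ stands for $\mathsf{supEx}(x_0,y_0),\mathsf{supEx}(x_1,y_1)$, and likewise for $\mathsf{subEx}$;
- $\mathsf{nor}(\mathbf x,\mathbf y,\mathbf z)$ stands for the four atoms $\mathsf{conj}(x_a,y_b,z_{\neg(a\vee b)})$ with $a,b\in\{0,1\}$;
- $\mathsf{xor}(\mathbf x,\mathbf y,\mathbf z)$ stands for the four atoms $\mathsf{conj}(x_a,y_b,z_{a\oplus b})$.

For $k\ge2$, the set $S_k$ consists of seven rules with fresh predicates $\mathsf{reg}$ and $\mathsf{par}$:

$$\mathsf{reg}(s,\mathbf x,\mathbf x,\mathbf x)\leftarrow \mathsf{conj}(s,s,w_0),\ \mathsf{conj}(s,s,x_0),\ \mathsf{supEx}(\mathbf w,\mathbf w),\ \mathsf{supEx}(\mathbf w,\mathbf x)\tag{3}$$

$$\mathsf{reg}(s,\mathbf x,\mathbf w,\mathbf z)\leftarrow \mathsf{reg}(s,\mathbf x,\mathbf y,\mathbf z),\ \mathsf{subEx}(\mathbf y,\mathbf w)\tag{4}$$

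$$\mathsf{reg}(s,\mathbf x,\mathbf y,\mathbf w)\leftarrow \mathsf{reg}(s,\mathbf x,\mathbf y,\mathbf z),\ \mathsf{subEx}(\mathbf z,\mathbf w)\tag{5}$$

$$\mathsf{reg}(s,\mathbf w,\mathbf w,\mathbf w)\leftarrow \mathsf{reg}(s,\mathbf x,\mathbf y,\mathbf z),\ \mathsf{nor}(\mathbf y,\mathbf z,\mathbf w),\ \mathsf{supEx}(\mathbf x,\mathbf w)\tag{6}$$

$$\mathsf{par}(s,\mathbf x)\leftarrow \mathsf{reg}(s,\mathbf x,\mathbf x,\mathbf x)\tag{7}$$

$$\mathsf{par}(s,\mathbf z)\leftarrow \mathsf{par}(s,\mathbf x),\ \mathsf{reg}(s,\mathbf y,\mathbf y,\mathbf y),\ \mathsf{xor}(\mathbf x,\mathbf y,\mathbf z)\tag{8}$$

$$\mathsf{sub}(s,t)\leftarrow \mathsf{par}(s,\mathbf y^1),\dots,\mathsf{par}(s,\mathbf y^k),\ \big(\mathsf{conj}(c_{\alpha,e-1},y^e_{\alpha_e},c_{\alpha,e})\big)_{\alpha\in\{0,1\}^k,\ e\in[k]}\tag{9}$$

In (9), $c_{\alpha,0}$ denotes $s$, $c_{\alpha,k}$ denotes $t$, and the other $c_{\alpha,e}$ are distinct variables.

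Rules (3)–(6) traverse a circuit gate by gate. The pair $\mathbf x$ is the latest gate, while $\mathbf y$ and $\mathbf z$ are pointers that move back to earlier gates. Rules (7) and (8) form parities of gates. Rule (9) generalises the shortcut of Example 1 to $k$ bits: for every assignment $\alpha$ to these bits, it requires a *chain* of axioms that leads from $s$ to $t$.

**Lemma 1.** *For every EL calculus $\Pi$ and every $k\ge2$, we have $\Pi\cup S_k\equiv\Pi$.*

*Proof.* Since proofs are finite, it suffices to consider a finite input database $\mathcal D$. Let $\mathcal D_0$ be its restriction to the three EL predicates. Call a pair $\mathbf x$ *$d$-settled* for $s$ if $\mathcal D_0\models s\sqsubseteq\exists r^d.x_b$ for some $b$.

By induction on derivations, all three pairs in a derived fact $\mathsf{reg}(s,\mathbf x,\mathbf y,\mathbf z)$ are $d$-settled for every $d\ge0$:

- In (3), the axioms entail $s\sqsubseteq x_0$, and $s\sqsubseteq\exists r^{d-1}.w_0\sqsubseteq\exists r^d.x_0$ for $d\ge1$.
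- In (4), the inclusions $s\sqsubseteq\exists r^{d+1}.y_b$ and $\exists r.y_b\sqsubseteq w_b$ give $s\sqsubseteq\exists r^d.w_b$. Rule (5) is symmetric.
- In (6), $\mathbf w$ is $0$-settled because $\mathbf y$ and $\mathbf z$ are, and $\mathsf{nor}$ covers all four cases. It is $(d+1)$-settled because $\mathbf x$ is $d$-settled.

A second induction, over (7) and (8), shows that the pair in a derived $\mathsf{par}$-fact is $0$-settled. Whenever (9) applies, there is thus an $\alpha$ with $\mathcal D_0\models s\sqsubseteq y^e_{\alpha_e}$ for all $e$. The chain for $\alpha$ yields $\mathcal D_0\models s\sqsubseteq t$. By completeness and monotonicity, $\Pi$ already derives $\mathsf{sub}(s,t)$ from $\mathcal D$. Hence $S_k$ contributes no new fact over the predicates of $\Pi$. ∎

## 4 Complexity of Recovering Proofs

### 4.1 The Recovery Problem

The following search problem is defined in [10] for fixed programs $\Pi'\subseteq_{\mathrm{out}}\Pi$.

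> **Problem:** $\mathrm{Trans}_{\mathrm{tree}}(\Pi',\Pi)$, respectively $\mathrm{Trans}_{\mathrm{dag}}(\Pi',\Pi)$
>
> **Input:** A proof tree, respectively a proof DAG, $T$ over $\Pi'$ for an output fact $f$.
>
> **Output:** Any proof DAG for $f$ over $\Pi$ and the leaf database of $T$.

Both versions can be solved in polynomial time by evaluating $\Pi$ from scratch [10, Proposition 1].

An *NC² truth-table reduction* from a language to a search problem consists of two NC² functions. The first maps a word to a list of instances. The second receives the word together with one solution for each instance, and decides whether the word is in the language. It must be correct for *every* choice of solutions.

From now on, hardness refers to these reductions. A search problem is *PTime-complete* if it is PTime-hard and solvable in polynomial time. If a PTime-hard problem can be solved in $\mathrm{NC}^j$ for some $j\ge2$, then $\mathrm{PTime}=\mathrm{NC}^j$.

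Until the end of the proof of Theorem 1, we fix $k\ge2$ and an EL calculus $\Pi$ of width at most $k$.

### 4.2 Encoding Circuits

A *circuit* has gates $0,\dots,n$ with $n\ge2$. Gates $0$ and $1$ have the value $0$. Each gate $i\ge2$ is the NOR of two *distinct* gates $i',i''<i$. We write $v_i$ for the value of gate $i$ and put $v=(v_1,\dots,v_n)\in\mathbb F_2^n$.

Deciding whether $v_n=1$ is PTime-complete under logspace reductions. Indeed, this holds for topologically ordered Boolean circuits [9], whose gates can be replaced by NOR gadgets, using a constant gate to express negation.

Let $U$ be a finite index set with a vector $a(u)\in\mathbb F_2^n$ for every $u\in U$. We choose both in Section 4.4. Each tuple $\varphi\in U^k$ will give one instance, which concerns the $k$ parities

$$\mathrm{val}_e(\varphi)=a(\varphi_e)\cdot v\in\mathbb F_2\qquad(e\in[k]).$$

All instances draw on the same $O(n^2)$ names, none of which occurs in $\Pi$:

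- $s$ and $t$;
- pairs $\mathbf p^{i,j}$ for $0\le j\le i\le n$, where we write $\mathbf g^i$ for $\mathbf p^{i,i}$;
- pairs $\mathbf q^{e,i}$ for $e\in[k]$ and $i\in[n]$, where we also write $\mathbf q^{e,0}$ for $\mathbf g^1$;
- $c_{\alpha,e}$ for $\alpha\in\{0,1\}^k$ and $1\le e<k$, where again $c_{\alpha,0}=s$ and $c_{\alpha,k}=t$.

The database $\mathcal D_\varphi$ has three parts. The *circuit part* $\mathcal W$ consists of $\mathsf{conj}(s,s,g^0_0)$, $\mathsf{conj}(s,s,g^1_0)$, $\mathsf{supEx}(\mathbf g^0,\mathbf g^0)$, and

$$\begin{aligned}
&\mathsf{supEx}(\mathbf g^{i-1},\mathbf g^i)&&\text{for }1\le i\le n,\\
&\mathsf{subEx}(\mathbf p^{i,j+1},\mathbf p^{i,j})&&\text{for }0\le j<i\le n,\\
&\mathsf{nor}(\mathbf p^{i-1,i'},\mathbf p^{i-1,i''},\mathbf g^i)&&\text{for }2\le i\le n.
\end{aligned}$$

The *parity part* contains, for all $e\in[k]$ and $i\in[n]$,

$$\mathsf{xor}(\mathbf q^{e,i-1},\mathbf g^i,\mathbf q^{e,i})\ \text{ if }a(\varphi_e)_i=1,\qquad \mathsf{xor}(\mathbf q^{e,i-1},\mathbf g^1,\mathbf q^{e,i})\ \text{ otherwise.}$$

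The *chain part* contains $\mathsf{conj}(c_{\alpha,e-1},q^{e,n}_{\alpha_e},c_{\alpha,e})$ for all $\alpha\in\{0,1\}^k$ and $e\in[k]$.

**Lemma 2.** *Given the circuit and the vectors $a(\varphi_1),\dots,a(\varphi_k)$, one can compute in logarithmic space a proof tree $T_\varphi$ for $\mathsf{sub}(s,t)$ over $S_k$ and $\mathcal D_\varphi$.*

*Proof.* Let $f_i=\mathsf{reg}(s,\mathbf g^i,\mathbf g^i,\mathbf g^i)$. Rule (3) derives $f_1$. Starting from $f_{i-1}$, we apply rule (4) $i-1-i'$ times and rule (5) $i-1-i''$ times to obtain

$$\mathsf{reg}(s,\mathbf g^{i-1},\mathbf p^{i-1,i'},\mathbf p^{i-1,i''}).$$

Rule (6) then gives $f_i$. These rules have at most one derived fact in their body, so $f_i$ has a proof tree with $O(n^2)$ nodes.

Rule (7) and $n$ applications of (8) derive $\mathsf{par}(s,\mathbf q^{e,n})$, each using a separate copy of one of these trees. Rule (9) completes a tree with $O(n^3)$ nodes. Its nodes can be addressed by a constant number of counters, from which labels and children are obtained by looking up wires and vector entries. No gate value is needed. ∎

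### 4.3 What the Recovered Proofs Reveal

For each $\varphi\in U^k$, let $G_\varphi$ be an arbitrary proof DAG for $\mathsf{sub}(s,t)$ over $\Pi$ and $\mathcal D_\varphi$. Every solution for the instance $T_\varphi$ is of this form.

The *height* of a node is the length of a longest path from it to a leaf. For every fact $f$ of $G_\varphi$, select the first node of least height that is labelled by $f$. The *rank* of $f$ in $G_\varphi$ is the number of facts whose selected node has smaller height.

If the selected node of $f$ carries a rule, then the pair consisting of the rank of $f$ and the rule instance $f\leftarrow f_1,\dots,f_m$ at this node is a *step* of $G_\varphi$. In this case, each $f_i$ has smaller rank in $G_\varphi$ than $f$.

Since head variables occur in rule bodies, $G_\varphi$ contains only constants of $\Pi$ and names from Section 4.2. There are polynomially many facts and rule instances over these constants, and ranks are bounded by the number of facts. All steps therefore belong to a set $\Sigma$ that can be listed in logarithmic space and has size polynomial in $n$. Crucially, $\Sigma$ depends neither on $U$ nor on the size of the DAGs.

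**Definition 2 (Line).** Fix a step $\sigma\in\Sigma$, a coordinate $e\in[k]$, and elements of $U$ for the other $k-1$ coordinates. The associated *line in direction $e$* is the set of all $\psi\in U^k$ that have these other coordinates and for which $\sigma$ is a step of $G_\psi$.

There are at most $k\,|\Sigma|\,|U|^{k-1}$ lines. The next lemma says that, however we restrict the set of instances, some step determines one of the parities along a line.

**Lemma 3.** *For every non-empty $\Phi\subseteq U^k$, there are $e\in[k]$ and a line $L$ in direction $e$ such that $L\cap\Phi\neq\emptyset$ and $\mathrm{val}_e$ is constant on $L\cap\Phi$.*

*Proof.* Suppose otherwise. Then the following holds:

> $(\ast)$ Let $\varphi\in\Phi$, let $\sigma$ be a step of $G_\varphi$, and let $e\in[k]$ and $b\in\{0,1\}$. There is a $\psi\in\Phi$ that agrees with $\varphi$ outside $e$, such that $\sigma$ is a step of $G_\psi$ and $\mathrm{val}_e(\psi)=b$.

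We use $(\ast)$ to assemble steps from different DAGs into a proof of a subsumption that is not entailed.

*A countermodel.* Let $\Delta=\{o\}\cup(\{0,\dots,n\}\times\{0,1\})$, and put

$$P_{j,b}=\begin{cases}\{(j,b),\,o\}&\text{if }v_j=b,\\ \{(j,b)\}&\text{otherwise.}\end{cases}$$

Using two fresh names $\mathsf{on}$ and $\mathsf{off}$, define $\mathcal I$ by

$$s^{\mathcal I}=\{o\},\qquad (p^{i,j}_b)^{\mathcal I}=P_{j,b},\qquad \mathsf{on}^{\mathcal I}=\Delta,\qquad \mathsf{off}^{\mathcal I}=\Delta\setminus\{o\}.$$

The $r$-predecessors of $(j,b)$ are the elements of $P_{\max(j-1,0),b}$, and $o$ has none.

We check that $\mathcal I$ satisfies $\mathcal W$. The concept $\exists r.p^{i,j}_b$ denotes $P_{\max(j-1,0),b}$, which verifies all $\mathsf{supEx}$- and $\mathsf{subEx}$-facts. The two facts that contain $s$ hold because $v_0=v_1=0$. Finally, $i'\ne i''$ implies $P_{i',b}\cap P_{i'',b'}\subseteq\{o\}$. If $o$ is in this intersection, then $v_i=\neg(b\vee b')$, so the $\mathsf{nor}$-facts hold.

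Let $\mathcal N$ be the EL database of *all* facts that are true in $\mathcal I$ and use only the names $s$, $p^{i,j}_b$, $\mathsf{on}$ and $\mathsf{off}$. Then $\mathcal W\subseteq\mathcal N$ and $\mathcal N\not\models s\sqsubseteq\mathsf{off}$. By soundness,

$$\Pi,\mathcal N\nvdash\mathsf{sub}(s,\mathsf{off}).\tag{10}$$

*Maps into the countermodel.* For $\varphi\in\Phi$ and a function $\omega\colon\{0,1\}^k\to[k]$, define a map $h_{\varphi,\omega}$ on constants:

- For $i\in[n]$, it sends $q^{e,i}_b$ to $\mathsf{on}$ if $\sum_{j=1}^{i}a(\varphi_e)_jv_j=b$ in $\mathbb F_2$, and to $\mathsf{off}$ otherwise.
- For $1\le e<k$, it sends $c_{\alpha,e}$ to $\mathsf{on}$ if $e<\omega(\alpha)$, and to $\mathsf{off}$ otherwise.
- It sends $t$ to $\mathsf{off}$ and fixes all other constants.

Thus $\omega(\alpha)$ is the position at which we claim that the chain for $\alpha$ fails. We say that $(\varphi,\omega)$ *breaks* $\alpha$ if this claim is justified, that is, if $\mathrm{val}_{\omega(\alpha)}(\varphi)\neq\alpha_{\omega(\alpha)}$. A fact *mentions* $\alpha$ if it contains some $c_{\alpha,e}$ with $1\le e<k$.

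*Claim.* If $\varphi\in\Phi$, $f$ is a fact of $G_\varphi$, and $(\varphi,\omega)$ breaks every $\alpha$ mentioned by $f$, then $\Pi,\mathcal N\vdash h_{\varphi,\omega}(f)$.

We prove this simultaneously for all $\varphi$, $f$ and $\omega$, by induction on the rank of $f$ in $G_\varphi$.

First let the selected node of $f$ be a database leaf. We show that $h_{\varphi,\omega}(f)\in\mathcal N$. Facts in $\mathcal W$ are fixed by the map. Any other fact is sent to a $\mathsf{conj}$-fact whose last argument is $\mathsf{on}$ or $\mathsf{off}$, so the corresponding axiom only needs to be checked at $o$.

- For the parity part, the axiom holds at $o$ by the definition of the partial sums and because $v_1=0$.
- For the chain part, let $f=\mathsf{conj}(c_{\alpha,e-1},q^{e,n}_{\alpha_e},c_{\alpha,e})$. For all $0\le j\le k$, the image of $c_{\alpha,j}$ holds at $o$ exactly if $j<\omega(\alpha)$. A violation at $o$ thus requires $e=\omega(\alpha)$ and $\mathrm{val}_e(\varphi)=\alpha_e$. But $f$ mentions $\alpha$ since $k\ge2$, so $\alpha$ is broken and there is no violation.

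Now let the selected node of $f$ carry a rule, and let $\sigma$ be its step, with instance $f\leftarrow f_1,\dots,f_m$. Call a coordinate $e$ *pinned* if $f$ contains a name $q^{e,i}_b$ with $i\ge1$, or if $e=\omega(\alpha)$ for some $\alpha$ mentioned by $f$. Call $\alpha$ *new* if it is mentioned by some $f_i$ but not by $f$.

If $f$ contains $\ell$ distinct constants, then at most $\ell$ coordinates are pinned. The whole instance contains at most $k$ distinct constants, so at most $k-\ell$ assignments are new. We can therefore choose pairwise distinct unpinned coordinates $e_\alpha$ for the new $\alpha$.

Applying $(\ast)$ once for each new $\alpha$, we obtain a $\psi\in\Phi$ such that

- $\sigma$ is a step of $G_\psi$,
- $\psi$ agrees with $\varphi$ on all pinned coordinates, and
- $\mathrm{val}_{e_\alpha}(\psi)\ne\alpha_{e_\alpha}$ for every new $\alpha$.

Let $\omega'(\alpha)=e_\alpha$ for new $\alpha$, and let $\omega'$ agree with $\omega$ elsewhere. Since the pinned coordinates are unchanged, we have $h_{\psi,\omega'}(f)=h_{\varphi,\omega}(f)$, and $(\psi,\omega')$ still breaks every $\alpha$ mentioned by $f$. By construction, it also breaks every new $\alpha$.

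The step $\sigma$ records the rank of $f$, so this rank is the same in $G_\psi$ as in $G_\varphi$. Each $f_i$ has a smaller rank in $G_\psi$, and the induction hypothesis gives $\Pi,\mathcal N\vdash h_{\psi,\omega'}(f_i)$. As $h_{\psi,\omega'}$ fixes the constants of $\Pi$, it maps the instance in $\sigma$ to an instance of the same rule. This instance derives $h_{\psi,\omega'}(f)$, which proves the claim.

The root fact $\mathsf{sub}(s,t)$ mentions no $\alpha$. The claim, for any $\varphi\in\Phi$ and any $\omega$, gives $\Pi,\mathcal N\vdash\mathsf{sub}(s,\mathsf{off})$. This contradicts (10). ∎

### 4.4 Complexity Results

Lemma 3 provides linear equations for $v$, but they are useless if $L\cap\Phi$ is a single point. We need a set $\Phi$ that every line either misses or meets in many points. Repeatedly deleting small intersections would produce one, but that process is sequential. We use linear algebra instead.

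Let $\beta$ be the least power of two greater than $k|\Sigma|$. Let $F$ be the smallest field of characteristic two with $|F|\ge2n\beta$, and let $\pi\colon F\to\mathbb F_2$ be a non-zero linear map. Following Alon et al. [1], we set

$$U=F\times F,\qquad a(x,y)=\big(\pi(yx),\pi(yx^2),\dots,\pi(yx^n)\big).$$

Write $M=|U|$. Both $\beta$ and $M$ are polynomial in $n$, and $\beta$ divides $M$. Fields of such sizes can be constructed in logarithmic space by exhaustive search for an irreducible polynomial.

For a non-zero $z\in\mathbb F_2^n$, we have $a(x,y)\cdot z=\pi(y\sum_i z_ix^i)$. The polynomial $\sum_i z_iX^i$ has at most $n$ roots. For every other $x$, the bit $a(x,y)\cdot z$ is $0$ for exactly half of all $y$. Hence

$$\Big|\frac1M\sum_{u\in U}(-1)^{a(u)\cdot z}\Big|\le\frac n{|F|}\le\frac1{2\beta}.\tag{11}$$

**Lemma 4.** *Given the lines, one can compute in NC² a non-empty set $\Phi\subseteq U^k$ such that every line $L$ satisfies $L\cap\Phi=\emptyset$ or $|L\cap\Phi|>M/\beta$.*

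*Proof.* Fix a bijection $\iota$ from $U$ to the field with $M$ elements. Introduce an unknown $\lambda_\psi$ over this field for every $\psi\in U^k$. For every $e$ and every line $L$ in direction $e$, impose the equations

$$\sum_{\psi\in L}\lambda_\psi\,\iota(\psi_e)^j=0\qquad(0\le j<M/\beta),$$

where $0^0=1$. There are at most $k|\Sigma|M^{k-1}\cdot M/\beta<M^k$ equations in $M^k$ unknowns, so a non-zero solution exists. Expanding field elements in a basis turns the system into one of polynomial size over $\mathbb F_2$, and we find a non-zero solution in NC².

Let $\Phi=\{\psi\mid\lambda_\psi\ne0\}$. On a line $L$ in direction $e$, the elements $\iota(\psi_e)$ are pairwise distinct. If $1\le|L\cap\Phi|\le M/\beta$, the first $|L\cap\Phi|$ equations for $L$ would give a non-zero vector in the kernel of an invertible Vandermonde matrix. ∎

**Theorem 1.** *Let $\Pi$ be an EL calculus of width at most $k$, where $k\ge2$. Then $\Pi\cup S_k\equiv\Pi$, and $\mathrm{Trans}_{\mathrm{tree}}(\Pi\cup S_k,\Pi)$ is PTime-complete under NC² truth-table reductions.*

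*Proof.* Equivalence is Lemma 1, and the upper bound was noted in Section 4.1. For hardness, we reduce from the problem of computing $v_n$.

The first function of the reduction outputs the $M^k$ trees $T_\varphi$ of Lemma 2. The second receives the circuit and solutions $G_\varphi$. It computes heights, ranks, steps and lines, and then the set $\Phi$ of Lemma 4. For each $e$ and each line $L$ in direction $e$ that meets $\Phi$, it forms $U_L=\{\psi_e\mid\psi\in L\cap\Phi\}$, picks the first $u_L\in U_L$, and computes a basis of the subspace

$$V_L=\{z\in\mathbb F_2^n\mid (a(u)+a(u_L))\cdot z=0\text{ for all }u\in U_L\}.$$

By Lemma 3, at least one of these subspaces contains $v$.

We show that they are all small. For any $u\in U$, the average of $(-1)^{(a(u)+a(u_L))\cdot z}$ over $z\in V_L$ is $0$ or $1$, and it is $1$ if $u\in U_L$. We average over $u$, separate the term $z=0$, and apply (11) to the other terms:

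$$\frac1\beta<\frac{|U_L|}{M}\le\frac1{|V_L|}\sum_{z\in V_L}\frac1M\sum_{u\in U}(-1)^{(a(u)+a(u_L))\cdot z}\le\frac1{|V_L|}+\frac1{2\beta}.$$

Thus $|V_L|<2\beta$, and all elements of all $V_L$ can be listed in parallel. We test each of them against the gate equations of the circuit, namely $z_1=0$ and $z_i=\neg(z_{i'}\vee z_{i''})$ for $i\ge2$, with $z_0=0$. The only vector that passes is $v$, and we output its last bit. This is a composition of a constant number of NC² functions. ∎

Existential restrictions served only to refer to earlier gates without repeating their proofs. A DAG can share these proofs. Let $H_k$ consist of rule (9) and the three rules

$$\mathsf{par}(s,\mathbf x)\leftarrow\mathsf{conj}(s,s,x_0),\ \mathsf{conj}(x_1,x_1,x_1)\tag{12}$$

$$\mathsf{par}(s,\mathbf z)\leftarrow\mathsf{par}(s,\mathbf x),\ \mathsf{par}(s,\mathbf y),\ \mathsf{nor}(\mathbf x,\mathbf y,\mathbf z)\tag{13}$$

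$$\mathsf{par}(s,\mathbf z)\leftarrow\mathsf{par}(s,\mathbf x),\ \mathsf{par}(s,\mathbf y),\ \mathsf{xor}(\mathbf x,\mathbf y,\mathbf z)\tag{14}$$

The last atom of (12) merely ensures that $x_1$ occurs in the body.

**Theorem 2.** *Let $\Pi$ be a Horn calculus of width at most $k$, where $k\ge2$. Then $\Pi\cup H_k\equiv\Pi$, and $\mathrm{Trans}_{\mathrm{dag}}(\Pi\cup H_k,\Pi)$ is PTime-complete under NC² truth-table reductions.*

*Proof.* Rules (12)–(14) derive $\mathsf{par}$-facts only for $0$-settled pairs, so equivalence follows as in Lemma 1.

In $\mathcal D_\varphi$, replace the circuit part by the facts $\mathsf{conj}(s,s,g^j_0)$ and $\mathsf{conj}(g^j_1,g^j_1,g^j_1)$ for $j\in\{0,1\}$, together with $\mathsf{nor}(\mathbf g^{i'},\mathbf g^{i''},\mathbf g^i)$ for $2\le i\le n$. The instance $T_\varphi$ is now the DAG with one node for each fact $\mathsf{par}(s,\mathbf g^i)$ and $\mathsf{par}(s,\mathbf q^{e,i})$, their database leaves, and rule (9) at the root. It is computable in logarithmic space.

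The interpretation $\mathcal I$ of Lemma 3 satisfies the new circuit part, since it gives $g^j_b$ and $p^{i,j}_b$ the same extension. That lemma therefore holds with $\mathcal N$ restricted to its $\mathsf{conj}$-facts. The rest of the reduction is unchanged. ∎

## 5 Consequences for Transformation Languages

Call a program $\Pi$ *tree-recoverable* if $\mathrm{Trans}_{\mathrm{tree}}(\Pi',\Pi)$ can be solved in NC for every $\Pi'\equiv\Pi$. The algorithm may depend on $\Pi'$ in any way. Define *DAG-recoverable* analogously.

**Corollary 1.** *The following are equivalent:*

1. *Some EL calculus is tree-recoverable.*
2. *Some Horn calculus is DAG-recoverable.*
3. $\mathrm{PTime}=\mathrm{NC}$.

*Proof.* By Theorems 1 and 2, each of the first two statements implies the third. If $\mathrm{PTime}=\mathrm{NC}$, the output bits of the polynomial-time recovery algorithm can be computed in NC, for every pair of programs. ∎

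Unless PTime = NC, a language whose transformations can be evaluated in NC thus misses some rewriting of each EL calculus.

A concrete such language is that of *MSO proof transformations* [10]. These define the nodes of the output as tuples of input nodes, and its edges and labels by formulae of Monadic Second-Order Logic. The formulae are evaluated on the structure whose elements are the nodes and constants of the input tree, with relations for children, rule labels and arguments of facts. The *treewidth* of a proof tree is the treewidth of this structure. A fixed MSO formula can be evaluated in logarithmic space on structures of bounded treewidth [7]. To apply this result, we use the following form of [10, Lemma 1].

**Lemma 5.** *Fix $\Pi'\subseteq_{\mathrm{out}}\Pi$. From an instance $T$ of $\mathrm{Trans}_{\mathrm{tree}}(\Pi',\Pi)$, one can compute in logarithmic space an instance $T'$ of bounded treewidth, and a map on constants that turns every solution for $T'$ into a solution for $T$.*

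*Proof.* Call the constants of $\Pi$, of $\Pi'$ and of the root fact *special*. For every other constant $c$, consider the nodes whose rule instance contains $c$. Give each connected component of this set its own copy of $c$, identified by the topmost node of the component. This node is found by walking towards the root.

The fact at a node belongs to at most two rule instances, at adjacent nodes, so it is renamed consistently. We obtain a proof tree $T'$ for the same fact. A tree decomposition of bounded width has one bag for each node that carries a rule. The bag contains this node, its children, the constants of its instance, and the special constants.

Mapping each copy back to its original fixes the special constants and sends the leaf database of $T'$ to that of $T$. It therefore sends solutions to solutions. ∎

**Corollary 2.** *Let $\Pi$ be an EL calculus of width at most $k$, where $k\ge2$. Unless $\mathrm{PTime}=\mathrm{NC}^2$, there is no MSO proof transformation from $\Pi\cup S_k$ to $\Pi$.*

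*Proof.* As in [10, Theorem 4], evaluating the formulae of such a transformation on $T'$ and mapping the constants back would solve $\mathrm{Trans}_{\mathrm{tree}}(\Pi\cup S_k,\Pi)$ in logarithmic space. Now apply Theorem 1. ∎

Finally, Theorem 1 is not just a consequence of the PTime-hardness of subsumption. Subsumption with conjunction alone is already PTime-complete, yet it has a tree-recoverable calculus. Let $\Pi_{\mathrm{Horn}}$ have the input predicate $\mathsf{conj}$ and the output predicate $\mathsf{sub}$. It consists of rule (1) and the rules $\mathsf{sub}(x_i,x_i)\leftarrow\mathsf{conj}(x_1,x_2,x_3)$ for $i\in[3]$.

**Proposition 1.** *For every $\Pi'\subseteq_{\mathrm{out}}\Pi_{\mathrm{Horn}}$, the problem $\mathrm{Trans}_{\mathrm{tree}}(\Pi',\Pi_{\mathrm{Horn}})$ can be solved in logarithmic space.*

*Proof.* By Lemma 5, we may assume that the input has bounded treewidth. Let its root fact be $\mathsf{sub}(A,B)$. By containment, $\Pi_{\mathrm{Horn}}$ derives this fact from the leaf database. In particular, $A$ occurs in a database leaf, which gives a one-step proof of $\mathsf{sub}(A,A)$.

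Call a set $X$ of database leaves *sufficient* if every set of constants that contains $A$ and is closed under the $\mathsf{conj}$-facts in $X$ also contains $B$. The set of all database leaves is sufficient. Among the inclusion-minimal sufficient sets, let $X$ be the lexicographically first for the left-to-right order of leaves. Membership in $X$ is MSO-definable, and hence decidable in logarithmic space.

To see that $X$ describes a proof, consider forward chaining from $A$ with the facts in $X$. Keep for each new name only the leaf that first derives it, and among these leaves only those on which $B$ depends. The result is sufficient, so it equals $X$ by minimality. Hence the conclusions of the facts in $X$ are pairwise distinct and different from $A$. Moreover, each premise is $A$ or one of these conclusions, and the dependencies are acyclic and all lead to $B$.

We output the proof of $\mathsf{sub}(A,A)$ and, for each fact $\mathsf{conj}(C_1,C_2,C)$ in $X$, a node for $\mathsf{sub}(A,C)$ that carries rule (1). Its children are the nodes for $\mathsf{sub}(A,C_1)$ and $\mathsf{sub}(A,C_2)$, and a leaf for this fact. ∎

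## 6 Conclusions and Outlook

The difficulty of recovering explanations can be inherent in the reasoning task. Every Datalog calculus for EL has an equivalent extension whose proof trees are PTime-hard to translate back under NC² truth-table reductions. With conjunction alone, the same holds for proof DAGs, whereas the usual calculus can recover all proof trees in logarithmic space. The dependence of the extension on the calculus is unavoidable, since any calculus recovers its own proofs by the identity.

Three questions remain. First, our reduction compares many recovered proofs, and we do not know whether a single proof suffices for every calculus. Second, Lemma 3 relies on the preservation of rule instances under maps of constants, so it does not cover negation or built-in relations. Third, it would be valuable to characterise the queries that have a tree-recoverable program, since these are the queries for which an engine may use any equivalent program and still recover explanations from proof trees in parallel.
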